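# Nearly Saturated Sphere Packings for Deterministic Identification over the Poisson Channel: Covering Radius and Codebook Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salariseddigh et al. obtained deterministic identification (DI) codes of rate 1/4 for the discrete-time Poisson channel from saturated packings of a cube by spheres of radius about $n^{1/4}$, where $n$ is the codeword length. The capacity is now known to be 1/2, but it was attained with clustered codebooks that leave large parts of the cube empty. We determine how finely a DI code can fill the cube. Assume positive background intensity, fixed power constraints, and a fixed error level of at most 1/3. Then the least covering radius of a DI code is of order $\sigma_n\asymp\sqrt{\log n\,\log\log n}$. Moreover, every codebook in the cube whose minimum distance exceeds a constant multiple of $\sigma_n$ becomes a DI code after each codeword is moved by $O(\sigma_n)$, with none discarded. At every rate strictly between 1/4 and 1/2, some saturated packing requires moves of this order, whatever the decoder. If the covering radius is at most $\theta$ times the minimum distance, for fixed $\theta>1$, the largest codebook size satisfies $\log L=\frac n2(\log n-\log\log n-\log\log\log n)+O(n)$.

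## I. Introduction

In event-triggered molecular communications (MC), a receiver often needs to know only whether one particular message was sent. This is the identification problem of Ahlswede and Dueck [2]. Salariseddigh, Pereg, Boche, Deppe, Jamali, and Schober [1] studied it with deterministic encoding over the discrete-time Poisson channel (DTPC). They found that the codebook size scales as $2^{(n\log n)R}$ and placed the capacity between $1/4$ and $3/2$.

Their codebook is an arbitrary *saturated* packing of a cube, that is, one with no room for a further sphere. Such a codebook has a property that its rate does not record: every point of the cube is near a codeword. In the olfactory scenario of [1], where inputs are molecular mixtures, every mixture is therefore close to one that can be identified. This paper asks how far that conclusion can be improved.

### A. Related Work on Identification Capacity

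The spheres in [1] have radius $n^{1/4+b}$ with $b>0$ arbitrarily small. Packings at the scale $n^{1/4}$ also underlie the lower bounds of Colomer, Deppe, Boche, and Winter for finite-output channels [3], and saturated packings continue to be used for other models [4].

For the Gaussian channel, the upper bound $1/2$ appears in [5]. The galaxy codes of Boche, Deppe, Mahmoodi, and Omidi [6] reached rate $3/8$ by placing codewords on nested spheres. Colomer et al. refined this construction and established the capacity $1/2$ for the Gaussian channel [7], and for the Bernoulli and Poisson channels [8].

The codes of [6]–[8] have holes of polynomial radius. To our knowledge, the smallest covering radius previously obtained for a DI code in this setting is of order $n^{1/4}$. In the other direction, arguments that compare two codewords force only a constant radius at a fixed error level.

### B. Contributions

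We close this gap up to a constant factor. For error levels $\varepsilon\le1/3$ with $\ln(1/\varepsilon)\le n^{o(1)}$, the answer is
$$\sigma_n=\sqrt{\ln n\cdot\ln\frac{\ln n}{\varepsilon}}. \tag{1}$$

The achievability proof constructs a single set that comes within $O(\sigma_n)$ of every point of the cube, and whose sufficiently separated subsets are all DI codes. Rounding to this set turns the packings of [1] into DI codes at every rate below $1/2$. The converse holds for arbitrary decoders. It confronts a codeword with mixtures of its neighbors at $\Theta(\log n)$ distance scales, and shows that the displacements needed at these scales add in quadrature.

Several ingredients are borrowed. Testing along sphere normals at several scales comes from [6], [7], and the reduction to binary outputs from [3], [8]. We also use random balls in the spirit of [9], and labels written by quantization index modulation [10]. The converse rests on two published inequalities from optimal transport [11], [12]. Its sequence of Gaussian observations is the one familiar from stochastic localization [13].

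### C. Organization

Section II gives the model and definitions. Section III states and proves the results, with three lemmas deferred to the appendices. Section IV lists the questions that remain.

### D. Notations

We write $[\![n]\!]=\{1,\dots,n\}$, and $\log$ and $\ln$ for the binary and natural logarithms. The Euclidean norm is $\|\cdot\|$, and $\mathcal S(\mathbf x,r)$ is the closed ball of radius $r$ about $\mathbf x$. Its volume is at most $(2\pi er^2/n)^{n/2}$. The law $\mathcal N(\mathbf 0,vI_n)$ is denoted by $\gamma_v$ and its density by $g_v$. Relative entropy in nats is $D(\cdot\|\cdot)$, and $\mathsf W_2$ is the quadratic Wasserstein distance. Constants may depend on the channel parameters, and $n$ is always sufficiently large.

## II. System Model, MC Scenarios for DI, and Preliminaries

### A. System Model

A release rate $u\ge0$ produces a molecule count $Y\sim\mathrm{Pois}(\rho u+\lambda)$, where $\rho,\lambda>0$ are fixed. The $n$ channel uses are independent, and $W^n(\cdot|\mathbf u)$ denotes the output law. Codewords satisfy $0\le u_t\le P_{\max}$ and $\frac1n\sum_tu_t\le P_{\rm ave}$, for fixed $P_{\max},P_{\rm ave}\in(0,\infty)$. As in [1], put
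$$A=\min(P_{\rm ave},P_{\max}),\qquad \mathcal Q=[0,A]^n.$$
Every point of $\mathcal Q$ meets both constraints.

### B. Spatial vs. Temporal Channel Uses

The index $t$ may enumerate molecule types or time slots. A point of $\mathcal Q$ is accordingly a mixture or a release profile. In either case an application may prescribe the signals approximately, leaving the transmitter free to make only small adjustments. Our results quantify the adjustment that identification requires.

### C. DI Coding for the DTPC

**Definition 1.** An *$\varepsilon$-DI code* consists of codewords $\mathbf u_1,\dots,\mathbf u_L$ meeting the power constraints, and sets $\mathcal D_i\subset\mathbb N_0^n$, such that
$$W^n(\mathcal D_i|\mathbf u_i)\ge1-\varepsilon,\qquad W^n(\mathcal D_i|\mathbf u_j)\le\varepsilon\quad(j\ne i).$$
Its rate is $\log L/(n\log n)$.

**Definition 2.** The *covering radius* of a codebook is $\max_{\mathbf u\in\mathcal Q}\min_i\|\mathbf u-\mathbf u_i\|$. A *$d$-packing* is a subset of $\mathcal Q$ with all pairwise distances at least $d$. It is *saturated* if it is maximal under inclusion. A codebook is *$\theta$-saturated* if, for some $d>0$, it is a $d$-packing with covering radius at most $\theta d$.

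A saturated packing is $1$-saturated. Throughout, the error level $\varepsilon=\varepsilon_n$ satisfies
$$0<\varepsilon\le1/3,\qquad \ln(1/\varepsilon)\le n^{o(1)}. \tag{2}$$
This includes fixed errors and polynomially small errors.

## III. Nearly Saturated DI Codes for the DTPC

### A. Main Results

**Theorem 1.** Assume (2). There is a constant $C$ such that, for large $n$, there are a finite set $\mathcal A\subset\mathcal Q$ and decoding sets $(\mathcal D_{\mathbf a})_{\mathbf a\in\mathcal A}$ with the following properties.

1. Every $\mathbf u\in\mathcal Q$ has some $\mathbf a\in\mathcal A$ with $\|\mathbf u-\mathbf a\|_\infty\le C\sigma_n/\sqrt n$.
2. For all $\mathbf a,\mathbf a'\in\mathcal A$, we have $W^n(\mathcal D_{\mathbf a}|\mathbf a)\ge1-\varepsilon$, and $W^n(\mathcal D_{\mathbf a}|\mathbf a')\le\varepsilon$ whenever $\|\mathbf a-\mathbf a'\|\ge C\sigma_n$.

In particular, every $3C\sigma_n$-packing becomes an $\varepsilon$-DI code after each of its points is moved by at most $C\sigma_n$.

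**Theorem 2.** Assume (2). The following hold for large $n$.

(a) Every $\varepsilon$-DI code has covering radius at least $c\sigma_n$, where $c>0$ is a constant.

(b) For each fixed $R\in(1/4,1/2)$ there are a constant $c_R>0$ and a saturated $n^{1/2-R}$-packing that cannot be made into an $\varepsilon$-DI code by moving each point by at most $c_R\sigma_n$.

Theorems 1 and 2 are proved in Sections III-B and III-C, respectively.

**Theorem 3.** Assume (2). The least covering radius of an $\varepsilon$-DI code is $\Theta(\sigma_n)$. For each fixed $\theta>1$, the largest size $L_\theta$ of a $\theta$-saturated $\varepsilon$-DI code satisfies
$$\log L_\theta=\frac n2\log\frac{n}{\ln n\cdot\ln(\varepsilon^{-1}\ln n)}+O_\theta(n). \tag{3}$$
The upper bound in (3) also holds for $\theta=1$.

*Proof.* Let $d=C\sigma_n\max\{1,1/(\theta-1)\}$, and take a maximal subset of $\mathcal A$ with pairwise distances at least $d$. By Theorem 1, it is an $\varepsilon$-DI code with covering radius at most $d+C\sigma_n\le\theta d$. Comparing volumes, its size is at least $\big(A\sqrt n/(\theta d\sqrt{2\pi e})\big)^n$.

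Conversely, by Theorem 2(a), a $\theta$-saturated $\varepsilon$-DI code has minimum distance at least $d_0=c\sigma_n/\theta$. The open balls of radius $d_0/2$ about its codewords are disjoint and lie in a ball of radius $(A\sqrt n+d_0)/2$. Hence $L_\theta\le(1+A\sqrt n/d_0)^n$. ∎

We comment on these results before turning to the remaining proofs.

**Scale:** A saturated $n^{1/2-R}$-packing has rate $R+o(1)$. For every $R\in(0,1/2)$, Theorem 1 converts it into a DI code by moves that are negligible compared with the sphere radius. Theorem 2(b) shows that above rate $1/4$ some such packings must be moved: a better decoder alone does not extend the guarantee of [1].

**Budget for Molecule Release:** Each release rate changes by $O(\sigma_n/\sqrt n)$ and stays in $[0,A]$. The budget enters (3) only through the $O(n)$ term.

**Adopted Decoder:** The receiver records only which counts are zero and checks $O(\log n)$ linear statistics. The set $\mathcal D_{\mathbf a}$ does not depend on which other points of $\mathcal A$ are in use.

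### B. Achievability

Let $B_t=\mathbb 1\{Y_t=0\}$, with mean $p_t=e^{-\rho u_t-\lambda}$. The map $\mathbf u\mapsto\mathbf p$ sends $\mathcal Q$ onto a cube $\mathcal P\subset[0,1]^n$, and
$$|u_t-u_t'|\le \rho^{-1}e^{\rho A+\lambda}\,|p_t-p_t'|. \tag{4}$$
It therefore suffices to prove both properties with distances measured in $\mathcal P$. Set
$$k=\lceil\log n\rceil,\qquad m=7k,\qquad \tau=\sqrt{\ln(\varepsilon^{-1}\ln n)},\qquad \beta=21\tau\sqrt{\pi k/2}.$$
Then $\tau\to\infty$ and $\beta=\Theta(\sigma_n)=n^{o(1)}$. Define
$$s_l=2^{l+1}\beta,\qquad r_l=\frac{s_l^2}{8\tau},\qquad \mathcal L=\{l\ge1:s_l\le\sqrt n\}\subset[\![k]\!].$$

#### Codebook construction

Choose $m$ disjoint blocks of $\lfloor n/m\rfloor$ coordinates, and let $\mathbf w_1,\dots,\mathbf w_m$ be their indicator vectors scaled to unit length. A point $\mathbf p$ has *label* $\iota\in\{0,1\}^m$ if
$$\langle\mathbf w_j,\mathbf p\rangle\in 8\tau\mathbb Z+4\tau\iota_j+[-\tau,\tau]\qquad\text{for all }j\in[\![m]\!]. \tag{5}$$
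A point has at most one label.

For each label $\iota$ and each $l\in\mathcal L$ we will choose a locally finite set of centers $\Pi_{\iota,l}\subset\mathbb R^n$. A point $\mathbf p\in\mathcal P$ is *regular* if it has a label $\iota$ and, for every $l\in\mathcal L$, the ball $\mathcal S(\mathbf p,r_l)$ contains exactly one point $\mathbf c_l(\mathbf p)$ of $\Pi_{\iota,l}$, with
$$5s_l^2\le r_l^2-\|\mathbf p-\mathbf c_l(\mathbf p)\|^2\le\tfrac{11}2s_l^2. \tag{6}$$
Since $r_l/s_l\to\infty$, this implies $\mathbf p\ne\mathbf c_l(\mathbf p)$.

**Lemma 4.** The centers can be chosen so that some finite set of regular points comes within $\ell_\infty$-distance $O(\sigma_n/\sqrt n)$ of every point of $\mathcal P$.

The proof is in Appendix A. Let $\mathcal A$ be the preimage of this finite set in $\mathcal Q$. Property 1 follows from (4).

#### Encoding

Given a packing $\{\mathbf u_i\}$, message $i$ is sent as the point of $\mathcal A$ that property 1 assigns to $\mathbf u_i$.

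#### Decoding

The *test directions* of a regular point $\mathbf p$ are $\mathbf w_1,\dots,\mathbf w_m$ and the unit vectors along $\mathbf p-\mathbf c_l(\mathbf p)$, $l\in\mathcal L$. The decoder for $\mathbf p$ accepts if
$$|\langle\mathbf w,\mathbf B-\mathbf p\rangle|\le\tau\quad\text{for every test direction }\mathbf w.$$

#### Error Analysis

Suppose $\mathbf p'$ is sent. For every unit vector $\mathbf w$, Hoeffding's inequality gives
$$\Pr\big(|\langle\mathbf w,\mathbf B-\mathbf p'\rangle|\ge\tau\big)\le2e^{-2\tau^2}=2\varepsilon^2/\ln^2n. \tag{7}$$
There are at most $8k$ test directions, so the type I error is at most $\varepsilon$.

For the type II error, let $\mathbf p,\mathbf p'$ be regular, and suppose that $\mathbf h=\mathbf p'-\mathbf p$ has norm at least $4\beta$. By (7), it suffices to find a test direction $\mathbf w$ of $\mathbf p$ with $|\langle\mathbf w,\mathbf h\rangle|\ge2\tau$. If the labels differ, (5) supplies one.

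If the labels agree, choose $l\in\mathcal L$ with $s_l\le\|\mathbf h\|<2s_l$. This is possible because $s_1\le\|\mathbf h\|\le\sqrt n$. With $\mathbf c=\mathbf c_l(\mathbf p)$,
$$2\langle\mathbf p-\mathbf c,\mathbf h\rangle=\|\mathbf p'-\mathbf c\|^2-\|\mathbf p-\mathbf c\|^2-\|\mathbf h\|^2.$$

- If $\mathbf c_l(\mathbf p')=\mathbf c$, then (6) bounds the right side above by $s_l^2/2-s_l^2$.
- Otherwise $\|\mathbf p'-\mathbf c\|>r_l$, and the right side exceeds $5s_l^2-4s_l^2$.

In both cases,
$$\frac{|\langle\mathbf p-\mathbf c,\mathbf h\rangle|}{\|\mathbf p-\mathbf c\|}\ge\frac{s_l^2}{4r_l}=2\tau.$$
This proves property 2. The last assertion of Theorem 1 follows from the triangle inequality. ∎

### C. Converse Proof

We now use the coordinates
$$\mathbf x=\frac{\rho}{\sqrt\lambda}\Big(\mathbf u-\frac A2\mathbf 1\Big),$$
which change distances by a constant factor. Let $\mathcal Q'$ be the image of $\mathcal Q$, and put $\omega=(\ln n)^{-2}$. A Gaussian tail bound and the volume bound for balls give
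$$\gamma_\omega(\mathcal Q')=1-o(1),\qquad \gamma_\omega(\mathcal S(\mathbf x,r))\le\Big(\frac{er^2}{n\omega}\Big)^{n/2}. \tag{8}$$

We use two published facts about a law $\nu$ on $\mathbb R^n$ with finite second moment. The first is Talagrand's inequality [11]:
$$\mathsf W_2^2\big(\nu,\mathcal N(\mathbf z,vI_n)\big)\le2v\,D\big(\nu\,\|\,\mathcal N(\mathbf z,vI_n)\big). \tag{9}$$
For the second, let $\nu_T$ be the law of $e^{-T}\mathbf X+\sqrt{1-e^{-2T}}\,\mathbf G$, where $\mathbf X\sim\nu$ and $\mathbf G\sim\gamma_1$ are independent. The evolution variational inequality for the Ornstein–Uhlenbeck flow [12, Secs. 11.1–11.2] implies $\frac12\frac{d}{dT}\mathsf W_2^2(\nu_T,\gamma_1)\le-D(\nu_T\|\gamma_1)$. In integrated form,
$$\int_0^\infty D(\nu_T\|\gamma_1)\,dT\le\tfrac12\mathsf W_2^2(\nu,\gamma_1). \tag{10}$$

The next lemma says that a well-spread distribution on a DI code stays far from a Gaussian, even after slight smoothing.

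**Lemma 5.** Assume (2). Fix $a\in(1/2,1)$ and let $v_0=n^{-a}$. Let $\nu$ be a distribution on the codewords $\mathbf x_i$ of an $\varepsilon$-DI code, with every atom at most $(\sqrt{v_0}/\ln n)^n$. Then, for a constant $c_a>0$ and large $n$,
$$\mathsf W_2(\nu*\gamma_{v_0},\gamma_{\omega+v_0})\ge c_a\sigma_n.$$

The proof is in Appendix C.

*Proof of Theorem 2(a).* Let $r$ be the covering radius in the new coordinates. We may assume $r\le\sigma_n$. Draw a point from $\gamma_\omega$ conditioned on $\mathcal Q'$, and let $\nu$ be the law of its nearest codeword.

By (8), every atom of $\nu$ is at most $n^{-(1/2-o(1))n}$, so Lemma 5 applies with $a=3/4$. By (9), the conditioning moves $\gamma_\omega$ by $o(1)$ in $\mathsf W_2$. Hence $\mathsf W_2(\nu,\gamma_\omega)\le r+o(1)$. Convolution does not increase $\mathsf W_2$, so $r+o(1)\ge c_{3/4}\sigma_n$. ∎

*Proof of Theorem 2(b).* Fix $a,R'$ with $1/2<a<2R'<2R$. Put $v_0=n^{-a}$, $M=\lceil n^{R'n}\rceil$, and $d=\rho\lambda^{-1/2}n^{1/2-R}$.

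Draw $\mathbf x_1,\dots,\mathbf x_M$ successively from $\gamma_\omega$, conditioning each to lie in $\mathcal Q'$ at distance at least $d$ from its predecessors. By (8), each conditioning event has probability at least $1/2$. Thus each point has density at most $2g_\omega$, and each pair has density at most $4g_\omega\otimes g_\omega$. Let $\nu^0$ be uniform on these points.

We use a standard soft-covering calculation. Put $\Lambda(\mathbf x,\mathbf z)=g_{v_0}(\mathbf z-\mathbf x)/g_{\omega+v_0}(\mathbf z)$, and let $\mathbf Z_i$ be $\mathbf x_i$ plus independent $\gamma_{v_0}$ noise. Since $\ln(y+z)\le\sqrt y+z$ for $y,z>0$,
$$\begin{aligned}
\mathbb E\,D(\nu^0*\gamma_{v_0}\|\gamma_{\omega+v_0})
&=\frac1M\sum_i\mathbb E\ln\Big(\frac1M\sum_j\Lambda(\mathbf x_j,\mathbf Z_i)\Big)\\
&\le \frac1M\sum_i\mathbb E\sqrt{\Lambda(\mathbf x_i,\mathbf Z_i)/M}+4\\
&\le 2M^{-1/2}(1+\omega/v_0)^{n/4}\,2^{n/2}+4\le5.
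\end{aligned}$$
The terms $j\ne i$ were bounded using $\int\Lambda(\mathbf x,\mathbf z)g_\omega(\mathbf x)\,d\mathbf x=1$. For $j=i$ we used $\Lambda\le(1+\omega/v_0)^{n/2}\exp\big(\|\mathbf z\|^2/(2(\omega+v_0))\big)$.

Fix a realization with divergence at most $5$, and extend it to a saturated packing. By (9), $\mathsf W_2(\nu^0*\gamma_{v_0},\gamma_{\omega+v_0})=o(1)$.

Suppose moves of length at most $r$ turn this packing into an $\varepsilon$-DI code. Let $\nu$ be uniform on the images of the first $M$ points, which are distinct because $\varepsilon<1/2$. Its atoms meet the hypothesis of Lemma 5, and $\mathsf W_2(\nu,\nu^0)\le r$. Hence $r+o(1)\ge c_a\sigma_n$. ∎

## IV. Summary and Future Directions

For error levels satisfying (2), a DI code for the DTPC can fill the input cube to within $O(\sigma_n)$, and no smaller order is possible. Moves of the same order convert any sufficiently separated packing into a DI code, and they are necessary in the worst case at each rate in $(1/4,1/2)$. Nearly saturated packings therefore attain the capacity $1/2$, and their largest size is given by (3).

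Three questions remain.

- Our achievability result gives every fixed $\theta>1$, but not $\theta=1$. We do not know whether an exactly saturated packing can be a DI code at a rate above $1/4$.
- The leading constant of the least covering radius is not determined.
- The centers in Lemma 4 are chosen at random. An efficient procedure for adjusting a given mixture would be useful.

## Appendix A: Proof of Lemma 4

Let the sets $\Pi_{\iota,l}$ be independent homogeneous Poisson point processes, with one point on average in a ball of radius $r_l$. Put
$$\delta=\frac{\beta}{\sqrt n}+\frac{4\tau}{\sqrt{\lfloor n/m\rfloor}}=O(\sigma_n/\sqrt n).$$
Move each face of $\mathcal P$ inward by $\delta$, and take a grid of mesh $1/n$ in the smaller cube. It has at most $(n+1)^n$ points, and it comes within $\ell_\infty$-distance $\delta+1/n$ of every point of $\mathcal P$.

Fix a grid point and a label $\iota$. Shift the point by at most $4\tau$ along each $\mathbf w_j$ to obtain $\mathbf p$ with $\langle\mathbf w_j,\mathbf p\rangle\in8\tau\mathbb Z+4\tau\iota_j$ for all $j$. We claim that, with probability at least $2^{-4k-1}$, there is $\mathbf e\in\{\pm\beta/\sqrt n\}^n$ such that $\mathbf p+\mathbf e$ is regular. Any such point is within $\ell_\infty$-distance $\delta$ of the grid point, and so lies in $\mathcal P$.

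*One center at each scale.* For each $l\in\mathcal L$, with probability at least $1/(2e)$ the ball $\mathcal S(\mathbf p,r_l)$ contains exactly one point $\mathbf c_l$ of $\Pi_{\iota,l}$, and $\|\mathbf c_l-\mathbf p\|\ge r_l(1-1/n)$. Condition on these independent events. The directions $\mathbf n_l=(\mathbf c_l-\mathbf p)/\|\mathbf c_l-\mathbf p\|$ are then independent and uniform. Using auxiliary randomness, write $\mathbf n_l=\mathbf G_l/\|\mathbf G_l\|$ for $l\in\mathcal L$, where $\mathbf G_1,\dots,\mathbf G_k$ are independent with law $\gamma_1$.

*One move toward all centers.* Define
$$e_t=\frac\beta{\sqrt n}\,\operatorname{sgn}\Big(\sum_{l=1}^kG_{l,t}\Big).$$
By symmetry, $\mathbb E\big[G_{l,t}\operatorname{sgn}\sum_{l'}G_{l',t}\big]=\sqrt{2/(\pi k)}$. The variables
$$\langle\mathbf G_l,\mathbf e\rangle/\sqrt n,\qquad \|\mathbf G_l\|^2/n,\qquad\langle\mathbf w_j,\mathbf e\rangle$$
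therefore have means $21\tau$, $1$, and $0$. Their variances are at most $\beta^2/n$. By Chebyshev's inequality, with probability at least $1/2$ all of them are within $n^{-1/4}$ of their means.

On this event, $\mathbf p+\mathbf e$ has label $\iota$, and $\langle\mathbf n_l,\mathbf e\rangle=21\tau(1+o(1))$ uniformly in $l$. Now
$$r_l^2-\|\mathbf p+\mathbf e-\mathbf c_l\|^2=\big(r_l^2-\|\mathbf p-\mathbf c_l\|^2\big)+2\|\mathbf p-\mathbf c_l\|\langle\mathbf n_l,\mathbf e\rangle-\beta^2.$$
The first term lies between $0$ and $2r_l^2/n\le s_l^2/(32\tau^2)$. The second is $(\frac{21}4+o(1))s_l^2$, and $\beta^2\le s_l^2/16$. Thus (6) holds at $\mathbf p+\mathbf e$.

*No further centers.* The process $\Pi_{\iota,l}$ outside $\mathcal S(\mathbf p,r_l)$ is independent of everything examined so far. With conditional probability at least $1/e$, independently over $l$, it has no point in $\mathcal S(\mathbf p+\mathbf e,r_l)\setminus\mathcal S(\mathbf p,r_l)$.

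The overall probability is at least $\frac12(2e^2)^{-k}\ge2^{-4k-1}$, as claimed. The $2^{7k}$ labels use independent processes, so a given grid point fails for all labels with probability at most $\exp(-2^{3k-1})\le e^{-n^3/2}$. A union bound over the grid completes the proof. ∎

## Appendix B: A Hilbert Space Representation of the Decoders

For $\mathbf h\in\mathbb R^n$, define, in multi-index notation,
$$\varphi(\mathbf h)=\big(\mathbf h^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N_0^n}\in\ell^2.$$
Then $\langle\varphi(\mathbf h),\varphi(\mathbf h')\rangle=e^{\langle\mathbf h,\mathbf h'\rangle}$. We claim that for any $\varepsilon$-DI code there are vectors $F_i\in\ell^2$ with
$$W^n(\mathcal D_i^c|\mathbf u_j)=\langle F_i,\varphi(\mathbf x_j-\mathbf x_i)\rangle\quad\text{for all }j,\qquad \|F_i\|^2\le\varepsilon. \tag{11}$$

Indeed, the likelihood ratio of $\mathrm{Pois}(\mu+z)$ to $\mathrm{Pois}(\mu)$ is
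$$e^{-z}(1+z/\mu)^y=\sum_{q\ge0}\frac{(z/\sqrt\mu)^q}{\sqrt{q!}}\,C_q(y;\mu),$$
where the Charlier polynomials $C_q(\cdot;\mu)$ are orthonormal under $\mathrm{Pois}(\mu)$. Take $\mu_t=\rho u_{i,t}+\lambda$ and $z_t=\sqrt\lambda(x_{j,t}-x_{i,t})$. The identity in (11) then holds with
$$F_{i,\alpha}=\mathbb E\Big[\mathbb 1_{\mathcal D_i^c}(\mathbf Y)\prod_t(\lambda/\mu_t)^{\alpha_t/2}C_{\alpha_t}(Y_t;\mu_t)\,\Big|\,\mathbf u_i\Big].$$
The norm bound follows from $\mu_t\ge\lambda$ and Bessel's inequality.

Call a random vector $\boldsymbol\xi$ *$s$-subgaussian* if $\mathbb Ee^{\langle\mathbf z,\boldsymbol\xi\rangle}\le e^{s\|\mathbf z\|^2}$ for all $\mathbf z$. By Hölder's inequality, a sum of $q$ such vectors is $q^2s$-subgaussian, whatever their dependence.

**Lemma 6.** Let $\boldsymbol\xi$ be $s$-subgaussian, let $\mathbf b$ be a random vector, and let $\psi$ be an indicator that vanishes when $\|\mathbf b\|>\tau$. The three may be arbitrarily dependent. If $\eta=\tau\sqrt s+s\sqrt n\le1/12$, then
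$$\big\|\mathbb E\,\psi\,[\varphi(\mathbf b+\boldsymbol\xi)-\varphi(\mathbf b)]\big\|\le11\sqrt\eta\;e^{\tau^2/2}.$$

*Proof.* Replacing $\mathbf b$ by $\psi\mathbf b$, assume $\|\mathbf b\|\le\tau$. For independent $\mathbf G\sim\gamma_1$ and $0\le4ys<1$,
$$\mathbb Ee^{y\|\boldsymbol\xi\|^2}=\mathbb Ee^{\sqrt{2y}\langle\boldsymbol\xi,\mathbf G\rangle}\le\mathbb Ee^{2ys\|\mathbf G\|^2}=(1-4ys)^{-n/2}. \tag{12}$$
Taking $y=1$ shows that the expectation in the lemma exists.

Let primes denote an independent copy of the triple, and put
$$S_1=\langle\boldsymbol\xi,\mathbf b'\rangle,\qquad S_2=\langle\mathbf b,\boldsymbol\xi'\rangle,\qquad S_3=\langle\boldsymbol\xi,\boldsymbol\xi'\rangle.$$
The squared norm to be bounded equals
$$\mathbb E\,\psi\psi'e^{\langle\mathbf b,\mathbf b'\rangle}\big[(e^{S_1+S_2+S_3}-1)-(e^{S_1}-1)-(e^{S_2}-1)\big]. \tag{13}$$
For $|z|\le1/(4\eta)$, both $\mathbb Ee^{zS_1}$ and $\mathbb Ee^{zS_2}$ are at most $e^{sz^2\tau^2}\le2$. By (12), also $\mathbb Ee^{zS_3}\le(1-4s^2z^2)^{-n/2}\le2$.

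Hölder's inequality now gives $\mathbb Ee^{|S|/(12\eta)}\le4$ for each $S\in\{S_1,S_2,S_1+S_2+S_3\}$. By convexity, $|e^S-1|\le12\eta\,(e^{|S|/(12\eta)}-1)$, so $\mathbb E|e^S-1|\le36\eta$. Hence (13) is at most $108\,\eta\,e^{\tau^2}$. ∎

## Appendix C: Proof of Lemma 5

Let $w=\mathsf W_2(\nu*\gamma_{v_0},\gamma_{\omega+v_0})$. In this appendix, set
$$k=\Big\lfloor\frac{a-1/2}2\log n\Big\rfloor,\qquad v_l=2^lv_0,\qquad \tau^2=20\Big(\frac{768w^2}k+12\Big),\qquad h=\lceil\log(10\tau)\rceil.$$
Then $v_k\le n^{-1/2-\Omega(1)}$. We may assume $w\le\sigma_n$, so that $\tau=n^{o(1)}$ and $h=o(k)$.

Draw a message $I$ according to $\nu$, and put $\mathbf X=\mathbf x_I$. Let $\mathbf Z_l=\mathbf X+\mathbf N(v_l)$ for $0\le l\le k$, where $\mathbf N$ is an independent standard Brownian motion in $\mathbb R^n$. Define the decreasing $\sigma$-fields $\mathcal F_l=\sigma(\mathbf Z_l,\dots,\mathbf Z_k)$. The posterior of $I$ given $\mathcal F_l$ depends only on $\mathbf Z_l$.

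**Step 1: A bound summed over all scales.** Put $H(v)=D(\nu*\gamma_v\|\gamma_{\omega+v})$, which is nonincreasing in $v$ by data processing. Apply (10) to the law of $\mathbf Z_0/\sqrt{\omega+v_0}$, with $e^{-2T}=(\omega+v_0)/(\omega+v)$. This gives
$$\int_{v_0}^\infty\frac{H(v)}{\omega+v}\,dv\le\frac{w^2}{\omega+v_0}.$$
Since $v_k\le\omega$, we obtain $\int_{v_0}^{v_k}H\le2w^2$, and therefore
$$\sum_{l=1}^kv_lH(v_l)\le4w^2. \tag{14}$$

**Step 2: Splitting the observation error.** On an enlarged probability space, we construct decompositions
$$\mathbf X-\mathbf Z_l=\boldsymbol\Delta_l+\boldsymbol\zeta_l\quad(2\le l\le k),\qquad \sum_{l=2}^k\mathbb E\|\boldsymbol\Delta_l\|^2\le64w^2+k, \tag{15}$$
in which $\boldsymbol\zeta_l$ is $4v_l$-subgaussian conditionally on $\mathcal F_l$.

Fix $l$, and take a second observation $\mathbf V=\mathbf X+\mathbf N_1$ with fresh noise $\mathbf N_1\sim\gamma_{v_l}$. Compare with the reference model in which $\mathbf X\sim\gamma_\omega$. There,
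$$\mathbf V\mid\mathbf Z_l\sim\mathcal N\big(\kappa\mathbf Z_l,(1+\kappa)v_lI_n\big),\qquad\kappa=\frac{\omega}{\omega+v_l}.$$
In both models, $\mathbf Z_l-\mathbf V$ has the same law and is independent of $(\mathbf Z_l+\mathbf V)/2$. The divergence between the two laws of $(\mathbf Z_l,\mathbf V)$ is thus $H(v_{l-1})$. By the chain rule, this bounds the average divergence between the conditional laws of $\mathbf V$ given $\mathbf Z_l$.

Apply (9) conditionally on $\mathbf Z_l$. From $(\mathbf Z_l,\mathbf V)$ and fresh randomness we obtain $\mathbf N_2\sim\gamma_{(1+\kappa)v_l}$, independent of $\mathcal F_l$, with
$$\mathbb E\|\mathbf V-\kappa\mathbf Z_l-\mathbf N_2\|^2\le4v_lH(v_{l-1}).$$
Set $\boldsymbol\Delta_l=\mathbf V-\mathbf Z_l-\mathbf N_2$ and $\boldsymbol\zeta_l=\mathbf N_2-\mathbf N_1$. Each of $\mathbf N_1,\mathbf N_2$ is $v_l$-subgaussian given $\mathcal F_l$, which proves the claim about $\boldsymbol\zeta_l$. The peak constraint gives $\mathbb E\|\mathbf Z_l\|^2=O(n)$, so
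$$\mathbb E\|\boldsymbol\Delta_l\|^2\le8v_lH(v_{l-1})+2(v_l/\omega)^2\,\mathbb E\|\mathbf Z_l\|^2\le16v_{l-1}H(v_{l-1})+1.$$
Summing and using (14) proves (15).

**Step 3: Choosing a scale.** Let $\hat F_l=\mathbb E[F_I|\mathcal F_l]$, with $F_i$ as in (11). This reverse martingale has orthogonal increments and squared norm at most $\varepsilon$. Hence
$$\sum_{l=2}^{k-h}\mathbb E\|\hat F_l-\hat F_{l+h}\|^2\le h\varepsilon.$$
The sum has at least $k/2$ terms. By (15) and Markov's inequality over $l$, some $l$ in this range satisfies both
$$\mathbb E\|\hat F_l-\hat F_{l+h}\|^2\le\frac{6h\varepsilon}k,\qquad \mathbb E\|\boldsymbol\Delta_l\|^2+\mathbb E\|\boldsymbol\Delta_{l+h}\|^2\le\frac{\tau^2}{20}. \tag{16}$$
Fix this $l$. Let $\psi$ indicate that both $\|\boldsymbol\Delta_l\|$ and $\|\boldsymbol\Delta_{l+h}\|$ are at most $\tau$. Then $\Pr(\psi=0)\le1/20$.

**Step 4: A competing message.** Given $\mathcal F_l$, draw a conditionally independent copy $(I',\boldsymbol\Delta_l',\boldsymbol\zeta_l',\psi')$ of $(I,\boldsymbol\Delta_l,\boldsymbol\zeta_l,\psi)$. All codewords lie in a cube of side $\ell=\rho P_{\max}/\sqrt\lambda$. The bound on the atoms therefore gives
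$$\Pr(I'=I)\le\int\max_i\nu(\mathbf x_i)g_{v_l}(\mathbf z-\mathbf x_i)\,d\mathbf z\le\Big(\frac{\sqrt{v_0}}{\ln n}\Big)^n\Big(1+\frac{\ell}{\sqrt{2\pi v_l}}\Big)^n\le\frac1{20}.$$
The decoder for $I$ rejects every other message with probability at least $2/3$. By (11),
$$J:=\mathbb E\,\psi'\langle F_I,\varphi(\mathbf x_{I'}-\mathbf X)\rangle\ge\frac23\cdot\frac9{10}=\frac35. \tag{17}$$

**Step 5: Bounding $J$ from above.** Write
$$\mathbf x_{I'}-\mathbf X=\boldsymbol\Delta_l'+\big(\boldsymbol\zeta_l'+\mathbf N(v_l)\big).$$
Given $I$, the bracket is $16v_l$-subgaussian. Apply Lemma 6 conditionally on $I$, with $\eta=n^{-\Omega(1)}$, and use $\|F_I\|\le\sqrt\varepsilon$:
$$J\le\mathbb E\,\psi'\langle F_I,\varphi(\boldsymbol\Delta_l')\rangle+\sqrt\varepsilon\,e^{\tau^2/2}n^{-\Omega(1)}.$$
By conditional independence, the expectation on the right equals $\mathbb E\,\psi\langle\hat F_l,\varphi(\boldsymbol\Delta_l)\rangle$. Since $\psi\|\varphi(\boldsymbol\Delta_l)\|\le e^{\tau^2/2}$, the first bound in (16) yields
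$$J\le\mathbb E\,\psi\langle\hat F_{l+h},\varphi(\boldsymbol\Delta_l)\rangle+3\sqrt{h\varepsilon/k}\;e^{\tau^2/2}. \tag{18}$$

The Brownian bridge variable $\mathbf N^*=\mathbf N(v_l)-2^{-h}\mathbf N(v_{l+h})$ is independent of $\mathcal F_{l+h}$ and has coordinate variance at most $v_l$. Using (15) at the scales $l$ and $l+h$,
$$\boldsymbol\Delta_l=\mathbf b+\big(2^{-h}\boldsymbol\zeta_{l+h}-\mathbf N^*-\boldsymbol\zeta_l\big),\qquad\mathbf b=2^{-h}\boldsymbol\Delta_{l+h}.$$
Given $\mathcal F_{l+h}$, the bracket is $36v_l$-subgaussian. Also, $\|\mathbf b\|\le1/10$ when $\psi=1$. Applying Lemma 6 conditionally on $\mathcal F_{l+h}$, with $1/10$ in place of $\tau$, gives
$$\begin{aligned}
\mathbb E\,\psi\langle\hat F_{l+h},\varphi(\boldsymbol\Delta_l)\rangle
&\le\mathbb E\,\psi\langle\hat F_{l+h},\varphi(\mathbf b)\rangle+o(1)\\
&\le\varepsilon+\sqrt{e^{1/100}-1}+o(1)\le\tfrac12.
\end{aligned} \tag{19}$$
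The second line uses $\|\varphi(\mathbf b)-\varphi(\mathbf 0)\|^2=e^{\|\mathbf b\|^2}-1$, together with the fact that $\langle\hat F_{l+h},\varphi(\mathbf 0)\rangle$ is an average of type I error probabilities.

**Conclusion.** Inequalities (17)–(19) imply $he^{\tau^2}\ge k/(900\varepsilon)$. Since $h\le e^{\tau^2}$,
$$40\Big(\frac{768w^2}k+12\Big)=2\tau^2\ge\ln\frac{k}{900\,\varepsilon}.$$
As $k=\Theta_a(\ln n)$, the right side tends to infinity and is asymptotic to $\ln(\varepsilon^{-1}\ln n)$. Hence $w\ge c_a\sigma_n$. ∎

## References

[1] M. J. Salariseddigh, U. Pereg, H. Boche, C. Deppe, V. Jamali, and R. Schober, "Deterministic identification for molecular communications over the Poisson channel," arXiv preprint, Mar. 2022.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 15–29, 1989.

[3] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates," arXiv:2402.09117.

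[4] M. J. Salariseddigh and C. Deppe, "Gaussian identification in MIMO channels," arXiv:2610.22931.

[5] I. Vorobyev, C. Deppe, and H. Boche, "Deterministic identification codes for fading channels," arXiv:2404.02723.

[6] H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, "Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels," arXiv:2501.12548.

[7] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap," arXiv:2604.11782.

[8] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification for Bernoulli channels and related channels with continuous input," arXiv:2605.05168.

[9] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," in *Proc. IEEE FOCS*, 1998.

[10] B. Chen and G. W. Wornell, "Quantization index modulation: A class of provably good methods for digital watermarking and information embedding," *IEEE Trans. Inf. Theory*, vol. 47, no. 4, pp. 1423–1443, 2001.

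[11] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[12] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[13] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.
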